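\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3.25cm,right=3.25cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ind}{\mathrel{\perp\hspace*{-2.1mm}\perp}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Testing conditional independence with an estimated partial copula:
exact conditions for ignoring the estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial copula approach tests $Y\ind Z|X$ by computing an independence statistic from estimated conditional ranks. We determine exactly when the estimation can be ignored. Let $X$ be $d$-dimensional, and let the conditional distributions of $Y$ and $Z$ depend on $X$ with H\"older smoothness $\gamma_1$ and $\gamma_2$, in a weak sense. Take any nonconstant square-integrable $U$- or $V$-statistic, of any order and degree of degeneracy. We show that its normalised value at the true ranks can be recovered from the data, uniformly over null distributions with bounded covariates and bounded conditional densities, if and only if $\gamma_1+\gamma_2>d/2$ and its leading Hoeffding projections integrate to zero over each of the two ranks. One set of estimated ranks achieves this for all such statistics, without knowledge of the smoothness. For a fixed null distribution, the same ranks work with an arbitrary covariate law and with vector-valued, discrete or singular responses. They are also asymptotically an iid uniform sample in total variation, so every test of independence keeps its level. When $\gamma_1=\gamma_2$, the smoothness required is half of that needed for the usual condition on the product of the two estimation errors.
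\end{abstract}

\section{Introduction}\label{intro}

The hypothesis $Y\ind Z|X$ says that the joint distribution of $Y$ and $Z$ factorises once $X$ is given. For continuous $X$ it cannot be tested without further assumptions (Shah \& Peters, 2020). This paper is about how much must be assumed for a test of ordinary independence to be usable for the purpose, on the basis of $n$ independent and identically distributed (iid) observations $(X_i,Y_i,Z_i)$.

For real responses with continuous conditional distributions, Bergsma (2011) called the joint distribution of the conditional ranks
\begin{equation}\label{pct}
 U=F_{Y|X}(Y|X)\qquad\mbox{and}\qquad V=F_{Z|X}(Z|X)
\end{equation}
the partial copula. Under conditional independence, $U$ and $V$ are independent and uniform. Let $\hat\theta(U,V)$ be a $V$-statistic of the true ranks which converges at rate $n^{-\alpha}$, and let $\hat\theta(\hat U,\hat V)$ be its value at estimated ranks. Theorem~1 of that paper asserts in particular that
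\begin{equation}\label{equiv}
 n^\alpha[\hat\theta(\hat U,\hat V)-\hat\theta(U,V)]=o_p(1)
\end{equation}
for almost everywhere continuous kernels of the form $s(u_1,\ldots,u_r)t(v_1,\ldots,v_r)$, whenever the conditional distribution functions are estimated at some polynomial rate.

In this generality the assertion is not correct. Let $X,Y,Z$ be independent, with $X$ a fair sign and $Y,Z$ uniform, and estimate both distribution functions by $\hat F(y|x)=y+xn^{-\beta}y(1-y)$. Then $\hat U$ and $\hat V$ have covariance $n^{-2\beta}/36$, so (\ref{equiv}) fails for the sample covariance if $\beta<1/4$. Two questions therefore arise. For which statistics can (\ref{equiv}) be achieved, and how smoothly must the responses depend on $X$?

We answer both. Let $X\in\R^d$, and let $\gamma_1,\gamma_2>0$ be the H\"older exponents of the two conditional distributions as functions of $x$. Call $\hat\theta$ \emph{balanced} if its leading Hoeffding projections integrate to zero over $u$ and over $v$ separately. Theorems~\ref{th1} and~\ref{th2} show that, uniformly over the null hypothesis specified there,
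\begin{center}
(\ref{equiv}) can be achieved if and only if $\hat\theta$ is balanced and $\gamma_1+\gamma_2>d/2$.
\end{center}
The kernel need only be square integrable. It need not be continuous or a product, and it may be degenerate to any order. The covariance, Kendall's tau, Hoeffding's $\Delta$, and the coefficients $\kappa$ and $\tau^*$ used by Bergsma (2011) are all balanced. Multivariate and discrete responses, the two cases left open in that paper, are included.

In Section~\ref{sec-main} we construct a single set of estimated ranks which works for all balanced statistics. In Section~\ref{sec-nec} we show that no procedure, whether based on ranks or not, can dispense with either condition. Limitations and open questions are collected in Section~\ref{sec-rem}. Like any partial copula method, ours is aimed at dependence between $U$ and $V$, and misses conditional dependence that averages out over $X$.

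The closest recent work is as follows. Petersen and Hansen (2021) justified the partial copula test for generalised correlations built from finitely many smooth scores, assuming that the product of the two estimation errors is $o(n^{-1/2})$. Products of errors also govern the tests of Shah and Peters (2020), Ai and Niu (2026) and Zhang, Yang and Shao (2026), and the copula e-values of Bortolato and Roma (2026). With the minimax estimation rates $n^{-\gamma_j/(2\gamma_j+d)}$, the product condition amounts to $\gamma_1\gamma_2>d^2/4$. For equal exponents this is $\gamma>d/2$, whereas we need $\gamma>d/4$. Gijbels, Omelka and Veraverbeke (2015) and Portier and Segers (2018) obtained the analogue of (\ref{equiv}) for the empirical copula, whenever the conditional copula does not vary with $x$. The latter paper assumes a scalar covariate, more than three derivatives, and uniform errors $o_p(n^{-1/4})$. Cai, Li and Zhang (2022) treated one particular degenerate statistic, with extensions to vectors and discrete data. The local permutation tests of Kim, Neykov, Balakrishnan and Wasserman (2022) and Chen, Hore and Barber (2026) allow general statistics. They treat the conditional distributions as constant on bins, and do not aim to reproduce a statistic of the true ranks. To our knowledge, neither the characterisation above nor its sufficiency half has appeared before.

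Several older ideas are used. The threshold $d/2$ is familiar from the estimation of one functional, the expected conditional covariance (Robins, Tchetgen Tchetgen, Li \& van der Vaart, 2009), and our mixture over random signs in Section~\ref{sec-nec} is modelled on theirs. Undersmoothing was applied to that problem by Newey and Robins (2018) and, with local polynomials, by McClean, Balakrishnan, Kennedy and Wasserman (2024). Letting conditional independence take the place of sample splitting follows Shah and Peters (2020). Ranking an observation among simulated copies is the idea of conditional randomisation (Cand\`es, Fan, Janson \& Lv, 2018). For ranks defined by optimal transport see Carlier, Chernozhukov and Galichon (2016), Chernozhukov, Galichon, Hallin and Henry (2017) and Deb and Sen (2023). Finally, balance is a nonparametric counterpart of the conditions under which estimated parameters leave a $U$-statistic unaffected (Randles, 1982; de Wet \& Randles, 1987).

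\section{Conditional independence testing under minimal smoothness}\label{sec-main}

Section~\ref{sec-ranks} extends the transform (\ref{pct}) to general responses, and Section~\ref{sec-stat} describes the statistics. The estimator and the main theorem are given in Section~\ref{sec-est}, and the proof in Section~\ref{sec-proof}.

Throughout, $X\in\R^d$, $Y\in[0,1]^p$ and $Z\in[0,1]^q$. Unbounded responses are first mapped into the cube by a fixed increasing homeomorphism $\R\to(0,1)$ in each coordinate, which leaves (\ref{pct}) unchanged. We write $\lambda$ for the uniform distribution on a unit cube.

\subsection{Conditional ranks for vector-valued and discrete responses}\label{sec-ranks}

We use the following theorem of Brenier (1991). Given two distributions on $[0,1]^p$, the first of which has a density, exactly one coupling of them maximises the expected inner product. It is the only coupling in which the second variable is the gradient of a convex function evaluated at the first.

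Let $P$ be any distribution on $[0,1]^p$. Among the joint laws of $(Y,\xi,U)$ with $(Y,\xi)\sim P\otimes\lambda$ and $U\sim\lambda$,
\begin{equation}\label{lex}
 \mbox{maximise } E\langle U,Y\rangle,\quad\mbox{and among the maximisers, maximise } E\langle U,\xi\rangle .
\end{equation}
The variable $\xi$ breaks ties. Selection by a secondary criterion is a standard device in optimal transport (Ambrosio \& Pratelli, 2003).

By Brenier's theorem the first stage fixes the law of $(Y,U)$. Apply the theorem again, given $Y=y$, to $\lambda$ and the conditional law of $U$. The resulting coupling is measurable in $y$, because a unique optimal coupling is weakly continuous in its marginals. Hence (\ref{lex}) has a unique solution, and under it $U=R_P(Y,\xi)$ for a function $R_P$. If $P$ has a density, $R_P$ does not involve $\xi$ and is the usual transport rank. If $p=1$, then $R_P(y,\xi)=F(y-)+\xi[F(y)-F(y-)]$ is the distributional transform (R\"uschendorf, 2009).

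Let $\xi_i$ and $\xi_i'$ be independent uniform vectors generated by the statistician. The true conditional ranks are
\[
 U_i=R_{P_{Y|X_i}}(Y_i,\xi_i),\qquad V_i=R_{P_{Z|X_i}}(Z_i,\xi_i'),\qquad W_i=(U_i,V_i).
\]
Measurability in $X_i$ is checked after Lemma~\ref{lem-rank}. For continuous real responses this is (\ref{pct}). In general $U_i$ and $V_i$ are each uniform given $X_i$, so if $Y\ind Z|X$ the $W_i$ are iid uniform on $[0,1]^{p+q}$.

\subsection{Regular and balanced test statistics}\label{sec-stat}

For $j\in\{0,1,\ldots\}^p$, let $\phi_j(u)$ be $\prod_l\cos(\pi j_lu_l)$ normalised in $L^2(\lambda)$, and define $\phi_{j'}(v)$ in the same way on $[0,1]^q$. The functions
\[
 e_\iota(u,v)=\phi_j(u)\phi_{j'}(v),\qquad \iota=(j,j')\ne(0,0),
\]
are an orthonormal basis of the mean zero functions. Call $\iota$ an \emph{interaction} index if $j\neq0$ and $j'\ne0$, and a \emph{marginal} index otherwise. Put
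\[
 G_n(\iota)=n^{-1/2}\sum_{i=1}^n e_\iota(W_i).
\]
In this subsection the $W_i$ are iid uniform. Then $G_n$ converges in finite-dimensional distributions to a family $G$ of independent standard normal variables.

A sequence of symmetric statistics $S_n=S_n(W_1,\ldots,W_n)$ is \emph{regular} if, for each $\eps>0$, there is a continuous function $H_\eps$ of finitely many coordinates such that
\begin{equation}\label{reg}
 \limsup_n \Prob\big(|S_n-H_\eps(G_n)|>\eps\big)\le\eps .
\end{equation}
By the central limit theorem, $\Prob(|H_\eps(G)-H_{\eps'}(G)|>\eps+\eps')\le\eps+\eps'$. So $H_\eps(G)$ converges in probability, as $\eps\to0$, to a variable $H(G)$ which we call the \emph{limit} of $S_n$. A regular statistic is \emph{balanced} if its limit is almost surely a function of the interaction coordinates of $G$.

For a balanced statistic, the $H_\eps$ can be chosen to involve interaction coordinates only. Indeed, $H(G)$ can be approximated in probability by continuous functions of finitely many of these, and the central limit theorem transfers the approximation to $G_n$.

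Now let $\hat\theta$ be a $U$- or $V$-statistic of order $r$ with a square-integrable kernel. For a $V$-statistic this is taken to include the kernels obtained by equating arguments. Call a kernel $g$ of order $c$ canonical if it integrates to zero in each argument, and write
\[
 D_n(g)=n^{-c/2}\sum_{i_1,\ldots,i_c\ \rm distinct}g(W_{i_1},\ldots,W_{i_c}).
\]
For canonical $g$ we have $ED_n(g)^2\le c!\,\|g\|_2^2$. Hoeffding's decomposition, applied for a $V$-statistic to each pattern of equal indices, gives
\[
 \hat\theta-E\hat\theta=\sum_{c=1}^r n^{-c/2}D_n(g_{c,n}).
\]
Here each $g_{c,n}$ is a linear combination of finitely many fixed symmetric canonical kernels, with coefficients that are bounded rational functions of $n$. Unless $\hat\theta$ is almost surely constant for all large $n$, there is therefore a unique $\alpha\in\{\frac12,1,\frac32,\ldots\}$ for which the limits $g_c=\lim_n n^{\alpha-c/2}g_{c,n}$ exist and are not all zero. We call the $g_c$ the \emph{leading projections}. The standard deviation of $\hat\theta$ is of exact order $n^{-\alpha}$.

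\begin{proposition}\label{prop}
The statistic $S_n=n^\alpha(\hat\theta-E\hat\theta)$ is regular and has a nonconstant limit. It is balanced if and only if, for every $c$ and almost everywhere,
\begin{equation}\label{bal}
 \int g_c\big((u,v),w_2,\ldots,w_c\big)\,du=0=\int g_c\big((u,v),w_2,\ldots,w_c\big)\,dv .
\end{equation}
\end{proposition}

\begin{proof}
We have $S_n=\sum_cD_n(g_c)+o_p(1)$. Expand $g_c$ in the basis $e_{\iota_1}\otimes\cdots\otimes e_{\iota_c}$. By the bound on $ED_n(g)^2$, the expansion can be truncated with an error that is small uniformly in $n$. If $\iota$ occurs $m_\iota$ times among $\iota_1,\ldots,\iota_c$, then
\[
 D_n(e_{\iota_1}\otimes\cdots\otimes e_{\iota_c})=\prod_\iota {\rm He}_{m_\iota}\big(G_n(\iota)\big)+o_p(1),
\]
where ${\rm He}_m$ is the monic Hermite polynomial (Rubin \& Vitale, 1980; van der Vaart, 1998, proof of Theorem~12.10). This gives (\ref{reg}), and $H(G)$ is the corresponding orthogonal series of Hermite products, which has positive variance. Conditional expectation given the interaction coordinates deletes exactly the products that contain a marginal index. So $S_n$ is balanced if and only if no marginal index occurs in the expansion of any $g_c$. By symmetry of $g_c$, this is (\ref{bal}).
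\end{proof}

Here are some examples.
\begin{enumerate}
\item Take a kernel $s(u_1,\ldots,u_r)t(v_1,\ldots,v_r)$ with $Es=Et=0$, and put $s_l(u)=E(s|U_l=u)$ and $t_l(v)=E(t|V_l=v)$. If $\alpha=1/2$, the only leading projection is $\sum_ls_l(u)t_l(v)$, which satisfies (\ref{bal}). This covers the covariance.
\item If instead all $s_l$ and $t_l$ vanish and $\alpha=1$, the only leading projection is a sum of products of two-argument projections of $s$ and of $t$. These are canonical, so (\ref{bal}) holds again. This covers $\kappa$, and distance covariance in any dimensions.
\item For $p=q=1$, every regular rank statistic is balanced; see the note after the proof of Theorem~\ref{th2}. This covers Kendall's tau, $\Delta$ and $\tau^*$.
\item The kernel $(u_1-\frac12)(v_2-\frac12)$ is a product of smooth mean zero factors, but its $V$-statistic $(\bar U-\frac12)(\bar V-\frac12)$ is not balanced.
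\end{enumerate}

\subsection{Using estimated conditional ranks}\label{sec-est}

The idea is to rank $Y_i$ among simulated responses drawn from strongly undersmoothed estimates of $P_{Y|X_i}$. These estimates are noisy, but the law of a single draw from each depends only on the mean of the estimate. The rank is therefore uniform up to the smoothing bias. Put
\[
 L=\lceil\log n\rceil,\qquad k=\big\lceil e^{\sqrt{\log n}}\big\rceil,\qquad h=(k^2/n)^{1/d},\qquad n'=n-\lceil n/L\rceil .
\]
Every power of $L$ is negligible compared with every positive power of $k$, and $k=n^{o(1)}$. Cut $[0,1]^p$ into $J=L^p$ \emph{cells} of side $1/L$, and let $\cA$ be the set of their centres. Take $n$ large enough that $k>J$, and put $m=\lfloor(k-1)/(J-1)\rfloor\ge k/(2J)$. All random choices below use fresh randomness.

\begin{enumerate}
\item \emph{Blocks.} Cut $\R^d$ into cubes of side $h$. For each cube, divide the indices $i\le n'$ with $X_i$ in that cube, in increasing order, into blocks of size $k$. Fewer than $k$ indices per cube are left over.

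\item \emph{Rounding.} With probability $1-1/L$, let $\tilde Y_i$ be the point of $\cA$ nearest to $Y_i+\zeta_i/L$, where $\zeta_i$ is standard normal. Otherwise let $\tilde Y_i$ be uniform on $\cA$.

\item \emph{Simulation.} For $i$ in a block, form $J-1$ disjoint groups of size $m$ from the other members, in increasing order. For each group, seek the weights of least Euclidean norm satisfying
\begin{equation}\label{rep}
 \sum_{j\in\rm group}w_jQ(X_j)=Q(X_i)\quad\mbox{for all polynomials $Q$ of degree less than $d/2$.}
\end{equation}
Call $i$ \emph{usable} if for all its groups such weights exist and $\sum w_j^2\le m^{-3/4}$. Left-over indices are not usable. For usable $i$ and its $l$th group, put
\[
 \hat\pi_{il}(a)=\sum_{j\in\rm group}w_jI(\tilde Y_j=a),\qquad a\in\cA .
\]
These numbers sum to one. If one of them is negative, replace $\hat\pi_{il}$ by the uniform distribution. Draw $\tilde Y_{il}$ from $\hat\pi_{il}$.

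\item \emph{Ranking.} For usable $i$, put $\tilde Y_{i0}=\tilde Y_i$ and $\xi_{i0}=\xi_i$, and draw $\xi_{i1},\ldots,\xi_{i,J-1}$ from $\lambda$. Let $\tau:\{0,\ldots,J-1\}\to\cA$ be the almost surely unique bijection maximising
\begin{equation}\label{assign}
 \sum_{l=0}^{J-1}\big\langle\tau(l),\,\tilde Y_{il}+L^{-1/4}\xi_{il}\big\rangle ,
\end{equation}
and give $i$ the label $A_i=\tau(0)$. For unusable $i\le n'$, draw $A_i$ uniformly from $\cA$.

\item \emph{Adjusting the margin.} Draw counts $(r_a)_{a\in\cA}$ from the uniform multinomial distribution with $n'$ trials. From each label $a$ that occurs more than $r_a$ times, remove the excess indices, chosen uniformly at random. Assign the removed indices in random order to the vacancies. In the new labels $\bar A_i$, each $a$ occurs $r_a$ times.

\item \emph{Output.} For $i\le n'$, draw $\hat U_i$ uniformly from the cell with centre $\bar A_i$. For $i>n'$, draw $\hat U_i$ from $\lambda$.
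\end{enumerate}
The same steps, applied to the $Z_i$ with the same blocks, give labels $B_i,\bar B_i$ in a grid $\cB$, and outputs $\hat V_i$. Write $\hat W_i=(\hat U_i,\hat V_i)$. For real responses, step~4 is ordinary sorting. For $d\le2$, the weights in step~3 all equal $1/m$.

For $\gamma>0$ and $\ell=\lceil\gamma\rceil-1$, let $\|g\|_\gamma$ be the H\"older norm on $\R^d$: the largest supremum norm of a partial derivative of order at most $\ell$, plus the largest $(\gamma-\ell)$-H\"older constant of one of order $\ell$. Fix $\gamma_1,\gamma_2>0$, an integer $\nu\ge0$ and $M\ge2$. None of these enters the construction. The conditions are:
\begin{itemize}
\item[B1:] $Y\ind Z|X$.
\item[B2:] For every smooth $\varphi$ on $[0,1]^p$ whose partial derivatives of orders $0,\ldots,\nu$ are bounded by one, $E[\varphi(Y)|X]=g(X)$ almost surely for some $g$ with $\|g\|_{\gamma_1}\le M$. The same holds for $Z$, with $\gamma_2$.
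\item[B3:] $X\in[0,1]^d$, and $Y$ and $Z$ have conditional densities bounded by $M$.
\end{itemize}
Condition B2 asks for no regularity in $y$ or $z$. For real $Y$, integration by parts shows that it holds with $\nu=1$ if $\sup_y\|F_{Y|X}(y|\cdot)\|_{\gamma_1}\le M-1$. Condition B3 is needed only for uniformity.

\begin{theorem}\label{th1}
Assume {\rm B2} with $\gamma_1+\gamma_2>d/2$.
\begin{itemize}
\item[\rm(i)] Under {\rm B1}, every balanced statistic satisfies
\[
 S_n(\hat W_1,\ldots,\hat W_n)-S_n(W_1,\ldots,W_n)=o_p(1).
\]
In particular, (\ref{equiv}) holds for every square-integrable $U$- or $V$-statistic satisfying (\ref{bal}). The convergence is uniform over the distributions satisfying {\rm B1}--{\rm B3}.
\item[\rm(ii)] The total variation distance between the law of $\hat W_1,\ldots,\hat W_n$, taken in random order, and that of an iid uniform sample tends to zero, uniformly over the distributions satisfying {\rm B1} and {\rm B2}.
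\item[\rm(iii)] Whether or not {\rm B1} holds, $n^{-1}\sum_iE|\hat W_i-W_i|\to0$.
\end{itemize}
\end{theorem}

By (ii), any test of independence applied to the randomly ordered $\hat W_i$ keeps its level asymptotically. This includes permutation tests with arbitrary statistics, which may change with $n$. The conclusion of (i) carries over to contiguous alternatives with the same laws of $(X,Y)$ and $(X,Z)$, since the $W_i$ are then the same functions of the data. So no local power is lost. By (iii), $\hat\theta(\hat U,\hat V)-\hat\theta(U,V)=o_p(1)$ under fixed alternatives if the kernel is continuous on the closed cube.

\subsection{Proof of the main theorem}\label{sec-proof}

Replacing each $\gamma_j$ by $\min(\gamma_j,d/2)$ preserves the inequality $\gamma_1+\gamma_2>d/2$, and preserves B2 with a larger constant. So we assume $\gamma_j\le d/2$. We write $x\lesssim y$ if $x\le CL^Cy$ for all large $n$, where $C$ and the meaning of `large' depend only on $d,p,q,\gamma_1,\gamma_2,\nu,M$. The symbols $\Prob_X$ and $E_X$ denote conditioning on $X_1,\ldots,X_n$.

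We first examine the ranking step when exact replicates are available.

\begin{lemma}\label{lem-rank}
Let $(Y_l,\xi_l)$, $0\le l<J$, be iid from $P\otimes\lambda$. Round the $Y_l$ as in step~2, and let $\tau$ maximise $\sum_l\langle\tau(l),\tilde Y_l+L^{-1/4}\xi_l\rangle$. Then $\tau(0)$ is uniform on $\cA$, and $E|\tau(0)-R_P(Y_0,\xi_0)|\to0$ as $L\to\infty$. The convergence is uniform over all $P$ with density at most $M$.
\end{lemma}

\begin{proof}
By exchangeability, $\tau(0)$ is uniform. Let $U'$ be drawn uniformly from the cell with centre $\tau(0)$, so that $U'\sim\lambda$. Put $U_l=R_P(Y_l,\xi_l)$; these are iid uniform.

Cutting the cube into $b^p$ equal subcubes shows that the expected Wasserstein-1 distance between $\lambda$ and the empirical law of the $U_l$ is at most $\sqrt p\,[b^{-1}+(b^p/J)^{1/2}]$. With $b=\lceil J^{1/(p+2)}\rceil$ this is $O(L^{-1/3})$. The uniform law on $\cA$ is within $O(1/L)$ of $\lambda$. By Birkhoff's theorem there is thus a random bijection $\tau'$ with $E\,J^{-1}\sum_l|\tau'(l)-U_l|=O(L^{-1/3})$.

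The objective is at least as large at $\tau$ as at $\tau'$. Take expectations, and use exchangeability, $E|\tilde Y_0-Y_0|=O(1/L)$ and $|U'-\tau(0)|=O(1/L)$. This gives
\begin{equation}\label{var}
 E\langle U'-U_0,Y_0\rangle+L^{-1/4}E\langle U'-U_0,\xi_0\rangle\ge-CL^{-1/3},
\end{equation}
with $C$ depending only on $p$. The first term is nonpositive by (\ref{lex}). Hence it tends to zero, and $E\langle U'-U_0,\xi_0\rangle\ge-CL^{-1/12}$.

For fixed $P$, consider any weak limit point of the law of $(Y_0,\xi_0,U_0,U')$. Under it, both $(Y_0,\xi_0,U_0)$ and $(Y_0,\xi_0,U')$ solve (\ref{lex}), so $U'=R_P(Y_0,\xi_0)=U_0$. Therefore $E|U'-U_0|\to0$.

Now let $P$ vary with $L$ and have density at most $M$. At any limit point, the law of $Y_0$ again has density at most $M$. The optimal value of the first stage of (\ref{lex}) is Lipschitz in $P$ for the Wasserstein distance, so in the limit $(Y_0,U_0)$ and $(Y_0,U')$ are both optimal. By Brenier's theorem $U_0$ and $U'$ are the same function of $Y_0$, and again $E|U'-U_0|\to0$.
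\end{proof}

The lemma exhibits the solution of (\ref{lex}) as a weak limit of laws that depend measurably on $P$. Disintegration then gives a jointly measurable version of $R_{P_{Y|x}}(y,\xi)$, as needed in Section~\ref{sec-ranks}.

Next we compare the labels $A_i$ with ideal ones. Let $\pi_i(a)=\Prob_X(\tilde Y_i=a)$. Given the data and the variables of step~2, and independently over $(i,l)$, couple $\tilde Y_{il}\sim\hat\pi_{il}$ with $\tilde Y_{il}^*\sim\pi_i$ so that they differ with probability $\frac12\|\hat\pi_{il}-\pi_i\|_1$. For usable $i$, let $A_i^*$ be the result of step~4 with $\tilde Y_{il}^*$ in place of $\tilde Y_{il}$ for $l\ge1$, and everything else unchanged. For unusable $i$, put $A_i^*=A_i$. Let $(\bar A_i^*)$ be the result of step~5 applied to $(A_i^*)$, with the \emph{same} counts $(r_a)$. From now on, a left-over index counts as a block of size one.

\begin{lemma}\label{lem-one}
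Assume {\rm B2}. There is a nonrandom $\delta_1=n^{-\gamma_1/d+o(1)}$, the same for all distributions satisfying {\rm B2}, such that the following hold for large $n$.
\begin{itemize}
\item[\rm(a)] Given the covariates, the pairs $(A_i^*,U_i)$ are independent, the pairs $(A_i,A_i^*)$ are independent from block to block, and each of the sequences $(A_i^*)$ and $(\bar A_i^*)$ is iid uniform on $\cA$.
\item[\rm(b)] Given the covariates, the law of $A_i$ is within $\delta_1$ of uniform in total variation. Also $\Prob_X(\bar A_i\ne A_i)\le\delta_1$ and $\Prob_X(\bar A_i^*\ne A_i^*)\le\delta_1$.
\item[\rm(c)] $\Prob_X(A_i\ne A_i^*)\lesssim k^{-3/8}$, and $\Prob_X(A_i\ne A_i^*,\,A_j\ne A_j^*)\lesssim k^{-3/4}$ for $i\ne j$.
\item[\rm(d)] $n^{-1}\sum_{i\le n'}E|A_i^*-U_i|\to0$. The convergence is uniform under {\rm B3}.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The blocks, the weights and usability depend only on the covariates. So does the conditional law of the family $(\tilde Y^*_{il})$ given the data and step~2. Given the covariates, the $\tilde Y^*_{il}$ are therefore independent of each other and of all $(Y_j,\xi_j,\tilde Y_j)$. This gives the first claim, and Lemma~\ref{lem-rank} shows that $A_i^*$ is uniform. The second claim holds because steps 2--4 operate within blocks. Step~5 treats the indices symmetrically, so $(\bar A_i^*)$ is exchangeable. Its counts are uniform multinomial, so it is iid uniform.

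(b) The function $y\mapsto\Prob(\tilde Y_i=a|Y_i=y)$ is at least $1/(LJ)$. Because of the Gaussian noise it is smooth, with derivatives up to order $\nu$ of size $O(L^\nu)$. Hence $\pi_i(a)\ge1/(LJ)$ and, by B2, $\pi_i(a)=g_a(X_i)$ with $\|g_a\|_{\gamma_1}\lesssim1$.

Fix a usable $i$, and let $\pi^0_{il}$ denote $\hat\pi_{il}$ before any replacement. The Taylor polynomial of $g_a$ at $X_i$ of degree $\lceil\gamma_1\rceil-1<d/2$ is reproduced by (\ref{rep}), and $\sum|w_j|\le k$. Thus
\begin{equation}\label{bias}
 |E_X\pi^0_{il}(a)-\pi_i(a)|\lesssim kh^{\gamma_1}=n^{-\gamma_1/d+o(1)},\qquad
 {\rm var}_X\,\pi^0_{il}(a)\le m^{-3/4}.
\end{equation}
For large $n$ the bias is below $1/(2LJ)$, so by Hoeffding's inequality
\begin{equation}\label{neg}
 \Prob_X(\hat\pi_{il}\ne\pi^0_{il})\le J\exp\{-m^{3/4}/(2L^2J^2)\}\le n^{-2}.
\end{equation}
Since $\|\pi^0_{il}\|_1\le k$, the conditional law $E_X\hat\pi_{il}$ of $\tilde Y_{il}$ is within $n^{-\gamma_1/d+o(1)}$ of $\pi_i$. The groups are disjoint and exclude $i$, so $\tilde Y_{i0},\ldots,\tilde Y_{i,J-1}$ are independent given the covariates. Their joint law is therefore within $n^{-\gamma_1/d+o(1)}$ of $\pi_i^{\otimes J}$, under which $A_i$ would be uniform. For unusable $i$, the label is exactly uniform. This proves the first claim.

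For step~5, let $n_a$ be the number of indices with $A_i=a$, and put
\[
 \Gamma=\sum_a\big(|n_a-n'/J|+|r_a-n'/J|\big).
\]
Given the labels and $(r_a)$, an index with label $a$ is moved with probability $(n_a-r_a)_+/n_a$. This is at most $2J\Gamma/n'$: either that bound exceeds one, or $n_a\ge n'/(2J)$. By the first claim and the independence of blocks, $E_X\Gamma\lesssim n^{1-\gamma_1/d+o(1)}+\sqrt{nk}$. As $\gamma_1/d\le1/2$, we obtain $\Prob_X(\bar A_i\ne A_i)\le n^{-\gamma_1/d+o(1)}$. The same argument applies to the ideal labels.

(c) We may assume that the indices are usable. Put $\eta_i=\sum_l\|\hat\pi_{il}-\pi_i\|_1$. By (\ref{bias}) and (\ref{neg}), $E_X\eta_i^2\lesssim k^{-3/4}$. Given the data and step~2, the events $\{\tilde Y_{il}\ne\tilde Y_{il}^*\mbox{ for some }l\}$ are independent over $i$ and have probabilities at most $\eta_i$. The two probabilities in (c) are thus at most $E_X\eta_i$ and $E_X\eta_i\eta_j$. Apply the Cauchy--Schwarz inequality.

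(d) For usable $i$, the quantity $E_X|A_i^*-U_i|$ is the expectation in Lemma~\ref{lem-rank} with $P=P_{Y|X_i}$. The contribution of the usable indices therefore tends to zero by dominated convergence, and uniformly under B3. It remains to show that the expected proportion of unusable indices tends to zero.

For fixed $K$, at most $k(2K/h+2)^d=O(n/k)$ left-over indices have $X_i\in[-K,K]^d$. Letting $K$ grow disposes of the left-over indices. Under B3 we take $K=1$.

For the others, condition on the cube to which each covariate belongs. This fixes the blocks and groups, and covariates in the same cube are iid. Take $i$ together with one of its groups. Let $\Pi$ be the orthogonal projection of $\R^{m+1}$ onto the vectors of values $Q(X_j)$ at these $m+1$ points, for $\deg Q<d/2$. Its trace is at most a constant $C_d$, so $E\Pi_{ii}\le C_d/(m+1)$ by exchangeability. If $\Pi_{ii}\le\frac12m^{-3/4}$, then $w_j=\Pi_{ij}/(1-\Pi_{ii})$ solves (\ref{rep}), and
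\[
 \sum_{j\ne i}w_j^2=\frac{\Pi_{ii}}{1-\Pi_{ii}}\le m^{-3/4}.
\]
By Markov's inequality and a union bound, $i$ is unusable with probability at most $2C_dJm^{-1/4}\to0$.
\end{proof}

Define $B_i^*$, $\bar B_i^*$ and $\delta_2$ in the same way for $Z$. For functions $f$ on $\cA$ and $g$ on $\cB$, write $[A,B]=\sum_{i\le n'}f(A_i)g(B_i)$, and similarly for the other label sequences.

\begin{lemma}\label{lem-two}
Assume {\rm B1} and {\rm B2} with $\gamma_1+\gamma_2>d/2$. Let $f$ and $g$ be bounded by one and have average zero. Then the difference between any two of
\[
 [A,B],\qquad[\bar A,\bar B],\qquad[A^*,B^*],\qquad[\bar A^*,\bar B^*]
\]
has expected absolute value $\lesssim\sqrt n\,k^{-3/16}$.
\end{lemma}

\begin{proof}
We work given the covariates. By B1, everything constructed from the $Y_i$ is then independent of everything constructed from the $Z_i$. The condition on $\gamma_1+\gamma_2$, and the positivity of each exponent, give a $\rho>0$ with
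\begin{equation}\label{small}
 n\delta_1\delta_2+\sqrt{nk\delta_1}+\sqrt{nk\delta_2}=O(n^{1/2-\rho}).
\end{equation}

First put $a_i=f(A_i)-f(A_i^*)$ and $b_i=g(B_i)-g(B_i^*)$. Then
\[
 [A,B]-[A^*,B^*]=\sum a_ig(B_i^*)+\sum f(A_i^*)b_i+\sum a_ib_i .
\]
The $g(B_i^*)$ are independent, centred, and independent of $(a_i)$. So the first sum has second moment at most $\sum E_Xa_i^2\lesssim nk^{-3/8}$, by Lemma~\ref{lem-one}(c). The second sum is treated in the same way. The third has mean $\sum E_Xa_i\,E_Xb_i$, which is at most $4n\delta_1\delta_2$ in absolute value by Lemma~\ref{lem-one}(b). By independence of blocks and Lemma~\ref{lem-one}(c), its variance is at most
\[
 \sum_{i,j\ \rm in\ the\ same\ block}E_X(a_ia_j)\,E_X(b_ib_j)\lesssim nk^{-3/4}+nk\cdot k^{-3/2}.
\]
This gives the bound for $[A,B]-[A^*,B^*]$.

Now redefine $a_i=f(\bar A_i)-f(A_i)$ and $b_i=g(\bar B_i)-g(B_i)$. Then
\[
 [\bar A,\bar B]-[A,B]=\sum a_ig(B_i)+\sum f(A_i)b_i+\sum a_ib_i .
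\]
By Lemma~\ref{lem-one}(b), $E_X\sum|a_ib_i|\le4n\delta_1\delta_2$. In the first sum, split $g(B_i)$ into its mean, which is at most $2\delta_2$ in absolute value, and a centred part. The means contribute at most $4n\delta_1\delta_2$. The centred parts are independent of $(a_i)$, and their covariance matrix is block diagonal with operator norm at most $k$. Their contribution therefore has second moment at most $k\sum E_Xa_i^2\le4nk\delta_1$. The second sum is symmetric to the first, so (\ref{small}) gives the bound. The same argument applies to $[\bar A^*,\bar B^*]-[A^*,B^*]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
Part (iii) follows from Lemma~\ref{lem-one}(b)--(d), since the cells have diameter $O(1/L)$ and $n-n'=o(n)$.

For (ii), let $N$ and $N^*$ be the contingency tables on $\cA\times\cB$ of the pairs $(\bar A_i,\bar B_i)$ and $(\bar A_i^*,\bar B_i^*)$. By step~5 they have the same margins. Taking $f=I(\cdot=a)-1/|\cA|$ and $g=I(\cdot=b)-1/|\cB|$ therefore gives $N_{ab}-N^*_{ab}=[\bar A,\bar B]-[\bar A^*,\bar B^*]$. Summing Lemma~\ref{lem-two} over the $L^{p+q}$ entries,
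\begin{equation}\label{tables}
 E\|N-N^*\|_1\lesssim\sqrt n\,k^{-3/16}.
\end{equation}
Let $N^0$ be the table of the cells occupied by the $\hat W_i$ with $i>n'$. It is uniform multinomial and independent of $(N,N^*)$. By B1 and Lemma~\ref{lem-one}(a), $N^*+N^0$ is distributed exactly as the table of an iid uniform sample of size $n$.

We claim that adding $1$ to one entry of $N^0$ and $-1$ to another changes its law by $\lesssim n^{-1/2}$ in total variation. Given the remaining entries, the first of the two is binomial$(T,\frac12)$, where $T$ is their sum. By unimodality, the distance between this law and its unit shift equals its largest atom, which is at most $(T+1)^{-1/2}$. Moreover $T$ is binomial$(n-n',2L^{-p-q})$, so $E(T+1)^{-1}\le L^{p+q}/(2(n-n'))\lesssim1/n$. Jensen's inequality proves the claim.

The array $N-N^*$ is a sum of $\frac12\|N-N^*\|_1$ such shifts. By (\ref{tables}), the laws of $N+N^0$ and $N^*+N^0$ are at distance $\lesssim k^{-3/16}$, which tends to zero. Given its table, the randomly ordered sample $(\hat W_i)$ is obtained by listing the cells in random order and drawing a uniform point in each. The same is true of an iid uniform sample. This proves (ii).

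For (i), define $\hat G_n$ as $G_n$ with the $\hat W_i$ in place of the $W_i$. We first show that
\begin{equation}\label{lin}
 E|\hat G_n(\iota)-G_n(\iota)|\to0\quad\mbox{for every interaction index }\iota=(j,j').
\end{equation}
Let $f$ and $g$ be the cell averages of $\phi_j$ and $\phi_{j'}$. They are bounded, and they have average zero because $j\ne0$ and $j'\ne0$. There are three comparisons.
\begin{itemize}
\item Given the labels, $\hat G_n(\iota)-n^{-1/2}[\bar A,\bar B]$ is a sum of independent centred terms with total variance $O(1/L)$.
\item By Lemma~\ref{lem-two}, $n^{-1/2}E\big|[\bar A,\bar B]-[A^*,B^*]\big|\to0$.
\item Given the covariates, $n^{-1/2}[A^*,B^*]-G_n(\iota)$ is a sum of independent centred terms. Since $\phi_j$ and $\phi_{j'}$ are bounded and Lipschitz, its second moment is at most a constant times
\[
 \frac1L+\frac1n\sum_{i\le n'}E\big(|A_i^*-U_i|+|B_i^*-V_i|\big),
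\]
which tends to zero by Lemma~\ref{lem-one}(d).
\end{itemize}
This proves (\ref{lin}), uniformly under B3.

Now let $S_n$ be balanced, and take $H_\eps$ in (\ref{reg}) involving interaction coordinates only. The event in (\ref{reg}) is symmetric in the sample. By (ii), the bound (\ref{reg}) therefore also holds with $\hat W$ and $\hat G_n$ in place of $W$ and $G_n$. By (\ref{lin}), tightness and continuity, $H_\eps(\hat G_n)-H_\eps(G_n)=o_p(1)$. Hence
\[
 \limsup_n\Prob\big(|S_n(\hat W)-S_n(W)|>3\eps\big)\le2\eps
\]
for every $\eps>0$. The law of $W$ is the same for all null distributions, so each step is uniform under B1--B3.
\end{proof}

\section{Necessity of the conditions}\label{sec-nec}

We now allow any procedure at all. It may be tailored to the statistic, and may use the constants in B2 and the distribution of $X$.

\begin{theorem}\label{th2}
Let $S_n$ be regular with a nonconstant limit. Let $T_n$ be functions of the data and of independent auxiliary randomness. Suppose that $T_n-S_n(W_1,\ldots,W_n)\to0$ in probability, uniformly over the distributions which satisfy {\rm B1}--{\rm B3} and have $X$ uniform on $[0,1]^d$. Then $S_n$ is balanced and $\gamma_1+\gamma_2>d/2$.
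\end{theorem}

\begin{proof}
Say that $H$ \emph{ignores} an index if $H(G)$ is almost surely a function of the other coordinates. If $H$ ignores each index in some set, then it is a function of the coordinates outside that set. Indeed, the conditional expectations of $\arctan H(G)$ given finitely many coordinates have this property, and they converge to $\arctan H(G)$. It is therefore enough to show that $H$ ignores every marginal index, and that it ignores every interaction index too if $\gamma_1+\gamma_2\le d/2$.

\medskip\noindent\emph{Step 1: a criterion.}
Put $\Lambda_n(\iota)=n^{-1/2}\sum_ie_\iota(Y_i,Z_i)$, which is observable. Fix an index $\iota_0$ and a number $\mu$, and let $z(\iota)=\mu I(\iota=\iota_0)$. Suppose that $Q_n^+$ and $Q_n^-$ are mixtures of $n$-fold products of distributions in the class, such that the law of the data under $Q_n^+$ is contiguous to that under $Q_n^-$, and
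\begin{equation}\label{shift}
 \Lambda_n(\iota)=G_n(\iota)\pm z(\iota)+o_p(1)\quad\mbox{under }Q_n^\pm
\end{equation}
for every $\iota$ used by the functions $H_\eps$.

Under both mixtures the $W_i$ are iid uniform and $T_n-S_n=o_p(1)$. Hence
\[
 \limsup_nQ_n^\pm\big(|T_n-H_\eps(\Lambda_n\mp z)|>2\eps\big)\le\eps .
\]
Contiguity and a diagonal argument turn the statement for $Q_n^-$ into
\[
 \lim_{\eps\to0}\limsup_nQ_n^+\big(|T_n-H_\eps(\Lambda_n+z)|>2\eps\big)=0 .
\]
Under $Q_n^+$, then, $T_n$ is close to both $H_\eps(\Lambda_n-z)$ and $H_\eps(\Lambda_n+z)$, and this pair converges in law to $(H_\eps(G),H_\eps(G+2z))$. The laws of $G$ and $G+2z$ are equivalent, so letting $\eps\to0$ gives $H(G+2z)=H(G)$ almost surely.

The numbers $\mu$ for which this identity holds form a group. If they include an interval, they include all reals, and by Fubini's theorem $H$ ignores $\iota_0$.

\medskip\noindent\emph{Step 2: perturbations with known ranks.}
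For $j_0\ne0$ and small $|t|$, let $\psi_t(y)=y+t\nabla\phi_{j_0}(y)$. This is a diffeomorphism of $\R^p$ and the gradient of a convex function. Its $l$th coordinate is increasing in $y_l$ and equals $y_l$ when $y_l\in\{0,1\}$, so it maps the unit cube onto itself. If $Y$ has density $f_t=\det(I+t\nabla^2\phi_{j_0})$, then by Brenier's theorem its rank is $U=\psi_t(Y)=Y+O(t)$.

The density $f_t$ is a polynomial in $t$ with bounded coefficients and constant term one, and lies in $[\frac12,2]$ for small $|t|$. The coefficient of $t$ is the Laplacian of $\phi_{j_0}$, which is $-\pi^2|j_0|^2\phi_{j_0}$. Thus
\begin{equation}\label{mom}
 \int\phi_jf_t=-\pi^2|j_0|^2\,t\,I(j=j_0)+O(t^2),\qquad j\ne0 .
\end{equation}
For $j_0'\neq0$, define densities $g_t$ on $[0,1]^q$ in the same way.

\medskip\noindent\emph{Step 3: marginal indices.}
Let $\iota_0=(j_0,0)$; the other case is symmetric. Under $Q_n^\pm$, let $X,Y,Z$ be independent, with $X$ and $Z$ uniform and $Y\sim f_{\pm c/\sqrt n}$. Conditions B1--B3 hold for large $n$. The chi-square divergence for one observation is $O(1/n)$, which gives contiguity.

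The terms $e_\iota(Y_i,Z_i)-e_\iota(W_i)$ are iid and uniformly $O(n^{-1/2})$, so $\Lambda_n(\iota)-G_n(\iota)$ equals its mean up to $o_p(1)$. By (\ref{mom}), relation (\ref{shift}) holds for all $\iota$ with $\mu=-\pi^2|j_0|^2c$. As $c$ is arbitrary, $H$ ignores $\iota_0$. Hence $S_n$ is balanced.

\medskip\noindent\emph{Step 4: interaction indices.}
Suppose $\gamma_1+\gamma_2\le d/2$, and let $\iota_0=(j_0,j_0')$ be an interaction index. By step~3 we may take the $H_\eps$ to involve interaction coordinates only. Choose $\gamma_1'\ge\gamma_1$ and $\gamma_2'\ge\gamma_2$ with sum $d/2$, and put
\[
 K=\lceil n^{1/d}\rceil,\qquad a_1=cK^{-\gamma_1'},\qquad a_2=cK^{-\gamma_2'} .
\]
Then $a_1,a_2\to0$ and $\sqrt n\,a_1a_2\to c^2$. Take a nonzero smooth function $b$ with compact support in $(0,1)^d$, and independent fair signs $\sigma_l$, and let
\[
 \omega(x)=\sum_{l\in\{0,\ldots,K-1\}^d}\sigma_l\,b(Kx-l).
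\]
Under $Q_n^\pm$, given the signs, let $X$ be uniform and let $Y$ and $Z$ be conditionally independent with densities $f_{a_1\omega(X)}$ and $g_{\pm a_2\omega(X)}$. We have $\|a_1\omega\|_{\gamma_1}+\|a_2\omega\|_{\gamma_2}\le Cc$, and H\"older norms are submultiplicative up to a constant. Since $M\ge2$, conditions B1--B3 hold for all sufficiently small $c>0$.

Given the signs, the terms $e_\iota(Y_i,Z_i)-e_\iota(W_i)$ are iid and uniformly $O(a_1+a_2)$. So again $\Lambda_n(\iota)-G_n(\iota)$ equals its mean up to $o_p(1)$. For an interaction index, (\ref{mom}) shows that this mean is
\[
 \pm\sqrt n\,a_1a_2\Big\{\pi^4|j_0|^2|j_0'|^2I(\iota=\iota_0)\int b^2+O(a_1+a_2)\Big\}.
\]
Thus (\ref{shift}) holds with $\mu=c^2\pi^4|j_0|^2|j_0'|^2\int b^2$, which ranges over an interval as $c$ varies.

It remains to prove contiguity. The covariates have the same law under both mixtures. Given the covariates, the responses belonging to different cubes of side $1/K$ are independent. Consider a cube containing $v\ge1$ observations, and put
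\[
 \Phi_\pm=\prod_if_{\pm a_1b(KX_i-l)}(y_i),\qquad \Psi_\pm=\prod_ig_{\pm a_2b(KX_i-l)}(z_i),
\]
with the products taken over these observations. The two joint densities of their responses are
\[
 q^+=\tfrac12(\Phi_+\Psi_++\Phi_-\Psi_-),\qquad q^-=\tfrac12(\Phi_+\Psi_-+\Phi_-\Psi_+).
\]
We have $q^-\ge4^{-v}$ and
\[
 |q^+-q^-|=\tfrac12|\Phi_+-\Phi_-|\,|\Psi_+-\Psi_-|\le Cv^24^va_1a_2 .
\]
Hence $\int(q^+-q^-)^2/q^-\le C_0^v(a_1a_2)^2$ for a constant $C_0>1$.

Given the covariates, the full likelihood ratio therefore has second moment under $Q_n^-$ at most $e^\Xi$, where $\Xi=(a_1a_2)^2\sum_lC_0^{v_l}$ and $v_l$ is the number of observations in cube $l$. Each $v_l$ is binomial$(n,K^{-d})$, and $K^d(a_1a_2)^2=c^4$, so $E\Xi\le c^4e^{C_0}$. By the Cauchy--Schwarz inequality, for every event $\mathcal E$ determined by the data and every $x>0$,
\[
 Q_n^+(\mathcal E)\le c^4e^{C_0}/x+e^{x/2}Q_n^-(\mathcal E)^{1/2}.
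\]
This is contiguity. So $H$ ignores every index and is constant, contrary to the assumption.
\end{proof}

Note that for $p=q=1$ the maps $\psi_t$ are increasing. In the models of step~3, a rank statistic therefore has the same value at the $(Y_i,Z_i)$ as at the $W_i$. Steps~1 and~3 apply with this value as $T_n$, which proves that every regular rank statistic is balanced.

The null hypothesis cannot be dropped from Theorem~\ref{th1}(i) either, even for the sample covariance. Let $(U,V)$ be independent of $X$ with density $1+\frac12(2u-1)(2v-1)$. Let $Z=V$ and $\psi_t(Y)=U$, with $j_0=2$. The models with $t=0$ and $t=n^{-1/2}$ satisfy B2 and B3. They are mutually contiguous, because their densities are bounded below and differ by $O(n^{-1/2})$. As functions of the data, the sample covariances of the true ranks in the two models differ by $n^{-1/2}$ times the sample covariance of $\phi_2'(Y)$ and $Z$. The latter has a nonzero limit, since ${\rm cov}(\sin2\pi U,V)=-1/(12\pi)$. So no statistic is within $o_p(n^{-1/2})$ of its target in both models.

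\section{Remarks}\label{sec-rem}

Theorems~\ref{th1} and~\ref{th2} identify two obstacles to ignoring the estimation. The sampling fluctuations of the margins of the true ranks cannot be recovered at any smoothness, and a balanced statistic is one that does not use them. The fluctuations of their interaction can be recovered exactly when $\gamma_1+\gamma_2>d/2$. The dimensions of the responses, the roughness of the kernel and its degeneracy do not affect this boundary.

Theorem~\ref{th1} concerns one particular estimator, and the example in Section~\ref{intro} shows that some restriction on the estimator is unavoidable. Our estimator is randomised, but for continuous real responses, or under B3, this is not essential to part (i). In these cases $S_n(W)$ is a function of the data. A conditional median of $S_n(\hat W)$ given the data is then a nonrandomised statistic, and it misses $S_n(W)$ by more than $\eps$ with at most twice the probability that $S_n(\hat W)$ does.

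The sequences $L$ and $k$ were chosen so that one proof covers all smoothness levels and all statistics. The convergence is slow, we claim no rate for the remainder in (\ref{equiv}), and we do not recommend these values for samples of moderate size. Two questions seem worth pursuing. The first is the best attainable remainder for a given kernel, together with a practical choice of tuning. The second is the corresponding characterisation for statistics that involve the $X_i$ as well as the ranks, which are needed to detect conditional dependence that averages out over $X$.

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep1pt\parsep0pt}\small
\item Ai, J., \& Niu, Z. (2026). Conditional independence testing through marginal permutation. arXiv:2611.03255.
\item Ambrosio, L., \& Pratelli, A. (2003). Existence and stability results in the $L^1$ theory of optimal transportation. In \emph{Optimal Transportation and Applications}, Lecture Notes in Mathematics 1813. Springer.
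\item Bergsma, W. P. (2011). Nonparametric testing of conditional independence by means of the partial copula. arXiv:1101.4607.
\item Bortolato, E., \& Roma, E. (2026). Copula e-values for conditional independence, with error control on the causal skeleton. arXiv:2612.10837.
\item Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math., 44}, 375--417.
\item Cai, Z., Li, R., \& Zhang, Y. (2022). A distribution free conditional independence test with applications to causal discovery. \emph{J. Mach. Learn. Res., 23}.
\item Cand\`es, E., Fan, Y., Janson, L., \& Lv, J. (2018). Panning for gold: `model-X' knockoffs for high dimensional controlled variable selection. \emph{J. R. Stat. Soc. B, 80}, 551--577.
\item Carlier, G., Chernozhukov, V., \& Galichon, A. (2016). Vector quantile regression: an optimal transport approach. \emph{Ann. Statist., 44}, 1165--1192.
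\item Chen, D., Hore, R., \& Barber, R. F. (2026). Local permutation tests for conditional independence: an adaptive binning perspective. arXiv:2607.20751.
\item Chernozhukov, V., Galichon, A., Hallin, M., \& Henry, M. (2017). Monge--Kantorovich depth, quantiles, ranks and signs. \emph{Ann. Statist., 45}, 223--256.
\item Deb, N., \& Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. \emph{J. Amer. Statist. Assoc., 118}, 192--207.
\item de Wet, T., \& Randles, R. H. (1987). On the effect of substituting parameter estimators in limiting $\chi^2$ $U$ and $V$ statistics. \emph{Ann. Statist., 15}, 398--412.
\item Gijbels, I., Omelka, M., \& Veraverbeke, N. (2015). Estimation of a copula when a covariate affects only marginal distributions. \emph{Scand. J. Statist., 42}, 1109--1126.
\item Kim, I., Neykov, M., Balakrishnan, S., \& Wasserman, L. (2022). Local permutation tests for conditional independence. \emph{Ann. Statist., 50}, 3388--3414.
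\item McClean, A., Balakrishnan, S., Kennedy, E. H., \& Wasserman, L. (2024). Double cross-fit doubly robust estimators: beyond series regression. arXiv:2403.15175.
\item Newey, W. K., \& Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
\item Petersen, L., \& Hansen, N. R. (2021). Testing conditional independence via quantile regression based partial copulas. \emph{J. Mach. Learn. Res., 22}, 1--47.
\item Portier, F., \& Segers, J. (2018). On the weak convergence of the empirical conditional copula under a simplifying assumption. \emph{J. Multivariate Anal., 166}, 160--181.
\item Randles, R. H. (1982). On the asymptotic normality of statistics with estimated parameters. \emph{Ann. Statist., 10}, 462--474.
\item Robins, J., Tchetgen Tchetgen, E., Li, L., \& van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron. J. Stat., 3}, 1305--1321.
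\item Rubin, H., \& Vitale, R. A. (1980). Asymptotic distribution of symmetric statistics. \emph{Ann. Statist., 8}, 165--170.
\item R\"uschendorf, L. (2009). On the distributional transform, Sklar's theorem, and the empirical copula process. \emph{J. Statist. Plann. Inference, 139}, 3921--3927.
\item Shah, R. D., \& Peters, J. (2020). The hardness of conditional independence testing and the generalised covariance measure. \emph{Ann. Statist., 48}, 1514--1538.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\item Zhang, Y., Yang, Y., \& Shao, X. (2026). Conditional independence testing for random objects via generative models. arXiv:2611.28222.
\end{list}

\end{document}
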